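# Branching Across Scales: Subexponential Agnostic Learning of Halfspaces from High-Precision Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the agnostic learning of halfspaces in $d$ dimensions, with no assumption on the distribution of the inputs or the labels. Following the branch-and-bound approach to tightening convex relaxations, we partition the inputs and relax the halfspace to a low-degree polynomial on each part. For rational inputs with $B$ bits per coordinate, we obtain an improper learner with excess error $\varepsilon\ge d^{-c}$ and running time $\exp(O(d^{1-c}\varepsilon^{-1}\log B))$, where $c>0$ is an absolute constant. At constant $\varepsilon$, this is $2^{d^{1-\Omega(1)}}$ for every polynomial bit length, and it remains so up to $B=2^{d^{c/2}}$. To our knowledge, no $2^{o(d)}$ algorithm was known for polynomial bit length. For real inputs, the exponent depends only doubly logarithmically on the margin. The main ingredient is a branching scheme that either gains information about the order of magnitude of the unknown preactivation, or tightens the preactivation bound by arbitrarily many orders of magnitude in one step. The guarantee extends to arbitrary Boolean functions of several halfspaces.

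## 1. Introduction

Labels in real data are rarely produced by the model that is fitted to them. Agnostic learning accounts for this by allowing arbitrary labels and asking for a predictor that is nearly as accurate as the best member of a fixed class (Kearns et al., 1994). For halfspaces, $O(d/\varepsilon^2)$ examples suffice, but the computational problem is far less well understood. Enumerating the halfspaces on the sample takes time exponential in $d$. Finding a good halfspace is NP-hard (Feldman et al., 2009; Guruswami and Raghavendra, 2009). Under average-case or lattice assumptions, polynomial time is impossible even when the predictor need not be a halfspace (Daniely, 2016; Tiegel, 2023).

The standard convex relaxation replaces the halfspace by a polynomial and minimizes the $\ell_1$ loss, which is a linear program (LP) (Kalai et al., 2008). With margin $\gamma$ and constant excess error, polynomial methods take time $\exp(\tilde O(1/\gamma))$ (Shalev-Shwartz et al., 2011). This does not improve on enumeration once $\gamma\le 1/d$, whereas $B$-bit data can have margin $2^{-B}$ or smaller.

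Recent work has passed the exponential barrier in two settings. For noiseless labels, Alman et al. (2026) learn functions of $k$ halfspaces on $\mathbb R^d$ in time $2^{\sqrt d(\log d)^{O(k)}}$; see also Patel and Vempala (2026). For arbitrary labels on the Boolean cube, Esfandiari and Hajiaghayi (2027) achieve time $2^{O(d/\log\log d)}$. We consider arbitrary labels together with general, high-precision inputs. Our exponent is also smaller than theirs on the cube, although their result allows much smaller $\varepsilon$ and many more halfspaces.

### 1.1 Branching on Convex Relaxations

Our starting point is the work of Anderson et al. (2025) on certifying ReLU networks. They partition the input set, which tightens the preactivation bounds, and solve a relaxation on each part. They first identify an ideal partition that removes the relaxation error but cannot be afforded, and then use it to motivate cheap branching steps. We apply this plan to learning. The new difficulty is that the weights defining the ideal partition are unknown. The closest learning algorithm in method is that of Diakonikolas et al. (2025), who split the cube before running polynomial regression and thereby learn disjunctions agnostically in time $2^{\tilde O(d^{1/3})}$.

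Several of our tools have precedents. Entropy potentials appear in correlation rounding (Raghavendra and Tan, 2012). Volume potentials and splitting along heavy tails appear in robust statistics (Dunagan and Vempala, 2004; Diakonikolas et al., 2018). Guessing a Gaussian vector that is weakly correlated with the weights is central to Alman et al. (2026). Other borrowed ideas are credited where they are used.

### 1.2 Contributions

1. We give a distribution-free agnostic learner for halfspaces, and for functions of halfspaces, whose exponent is polynomially smaller than $d$ and only logarithmic in the bit length (Theorem 1).
2. We measure progress by the entropy of the order of magnitude of the preactivation. This potential has range $O(\log(dB))$, whereas a volume potential has range of order $dB$.
3. We show that either a cheap branching step lowers this entropy, or a cheap step bounds the preactivation on half of the data by a polynomial multiple of a quantile (Lemmas 8 and 9 and Theorem 11). The cost of these steps does not depend on $B$. This is the main technical contribution.

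### 1.3 Outline

Section 2 states the problem, the main result and the LP. Section 3 describes the partitions and how we account for them. Section 4 develops the branching steps that cross many scales at once, and Section 5 develops those that act within a polynomial range of scales. Section 6 assembles the algorithm, and Section 7 concludes. Three auxiliary proofs are in the appendices.

### 1.4 Notations

Given inputs $x_1,\dots,x_N$, a *part* is a nonempty set $A\subseteq\{1,\dots,N\}$. We write $\mathbb P_A$ and $\mathbb E_A$ for a uniformly random index in $A$, and drop the subscript when it is clear. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Logarithms are natural, $H$ and $I$ denote entropy and mutual information, and $I_d$ is the identity matrix. The symbol $\tilde O$ hides powers of $\log d$ only. By padding with zeros, we assume that $d$ exceeds a large absolute constant. The following parameters are fixed throughout and are not optimized.

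| Symbol | Value | Role |
|---|---|---|
| $\rho$ | $d^{1/10000}$ | Factor saved in the exponent |
| $\eta$ | $\rho^{-60}$ | Tail probability and approximation error |
| $\theta$ | $\rho^{-3}$ | Spectral threshold |
| $\alpha$ | $\rho^{-61}$ | Accuracy in Section 5 |
| $K,\ D$ | $d^{1/10},\ d^{9/10}$ | Regularity and guessing parameters |

## 2. Problem Statement

### 2.1 Description of the Data and the Halfspaces

Examples $(x,y)$ are drawn from an arbitrary distribution. Here $y\in\{0,1\}$, and each coordinate of $x$ is a ratio of two $B$-bit integers, with $B\ge2$.

We append the coordinate $1$, clear denominators, and again call the dimension $d$. The domain is then a finite set of nonzero integer vectors. Every halfspace on it has the form $h_w(x)=\mathbb I(w^\top x>0)$ with $|w^\top x|\ge1$. A feasible system of linear inequalities has a solution whose size is polynomial in the dimension and in the size of one inequality (Schrijver, 1986, Chapter 10). Hence there is an integer $b=\operatorname{poly}(d,B)$ such that we may assume
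$$\|x\|\le2^b,\qquad\|w\|\le2^b,\qquad 1\le|t|\le4^b,\qquad\text{where } t=w^\top x. \tag{1}$$
We call $t$ the *preactivation*.

### 2.2 The Agnostic Learning Problem

Let $\mathcal F_k$ be the class of Boolean functions of $k$ halfspaces, and let $\mathrm{OPT}$ be the least misclassification probability in $\mathcal F_k$. We count operations on real numbers, including elementary functions, symmetric eigendecompositions and Gaussian draws.

**Theorem 1 (Agnostic learning).** *Let $c=1/20000$. For $\varepsilon,\delta\in(0,1)$ with $k/\varepsilon\le d^c$, there is an algorithm that, with probability at least $1-\delta$, outputs a predictor with error at most $\mathrm{OPT}+\varepsilon$. Its sample size, training time and prediction time are at most*
$$\exp\!\big(O(k\,d^{1-c}\,\varepsilon^{-1}\log B)\big)\cdot\operatorname{polylog}(2/\delta).$$

The restriction on $k/\varepsilon$ only excludes the range in which this bound would exceed $2^d$.

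**Corollary 2 (Real inputs).** *Let the inputs have any distribution on the unit ball of $\mathbb R^d$, and let $\gamma\in(0,1)$ and $\varepsilon\ge d^{-c}$. Let $\mathrm{OPT}_\gamma$ be the least error of a halfspace when points within distance $\gamma$ of its boundary count as errors. Then error $\mathrm{OPT}_\gamma+\varepsilon$ is achievable, with constant confidence, in time $\exp(O(d^{1-c}\varepsilon^{-1}\log\log(16d/\gamma)))$.*

**Proof.** Round each coordinate to $O(\log(d/\gamma))$ bits, moving each point by at most $\gamma/2$. No point with margin $\gamma$ changes sides, so Theorem 1 applies. ∎

### 2.3 LP Relaxation of the Learning Problem

Suppose that half of $N$ inputs are labeled, and that $V\subseteq\mathbb R^N$ is a subspace computed without the labels. We solve
$$\text{minimize}\ \sum_{i\text{ labeled}}|p_i-y_i|\qquad\text{subject to}\quad p\in V\cap[0,1]^N. \tag{2}$$

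**Proposition 3 (Validity of the relaxation).** *Suppose that a randomized procedure maps any $N$ inputs to at most $n_V$ integer vectors, where $n_V$ does not depend on $N$. Suppose that their span $V$ satisfies*
$$\mathbb E\min_{p\in V\cap[0,1]^N}\frac1N\sum_i|p_i-f(x_i)|\le\frac\varepsilon8\qquad\text{for every }f\in\mathcal F_k. \tag{3}$$
*Then $\mathcal F_k$ is agnostically learnable using $\operatorname{poly}(1/\varepsilon,\log(2/\delta))$ runs of the procedure and of (2), with $N=\operatorname{poly}(n_V/\varepsilon)$.*

**Proof.** See Appendix A. ∎

It remains to construct $V$ for a fixed list of inputs. The labels play no further role.

## 3. Partitioned LP Relaxation

### 3.1 Properties of the Search Tree

We will define six *branching rules*. Each is a procedure, possibly randomized, that partitions a part without knowing $w$. They generate an infinite random tree whose nodes carry parts.

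The root carries $\{1,\dots,N\}$. A node carrying $A$ draws independent partitions $\Pi_1,\Pi_2,\dots$ of $A$, each by running a uniformly chosen rule. A rule may also use the part carried by the parent node, and the root counts as its own parent. The node has one child for each $m$ and each $A'\in\Pi_m$. The root has *price* zero, and the price of this child exceeds that of its parent by
$$\log(2m^2)+\log(|A|/|A'|).$$

In the analysis, we use $w$ to steer through the tree. A *step* declares some outcomes of the rules to be good, and adopts the first good partition $\Pi_m$. A *phase* is a finite tree of steps. Its *cost* is the expected increase in price along the path followed by a uniformly random index of the starting part.

**Proposition 4 (Prices and costs).** *At most $6e^L$ nodes have price at most $L$. Moreover, if some rule has a good outcome with probability at least $p$, and every good partition has entropy at most $h$, then the step costs at most $h+2\log(1/p)+O(1)$.*

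**Proof.** From each level of the tree to the next, the sum of $e^{-\text{price}}$ is multiplied by $\sum_m1/(2m^2)=\pi^2/12$. The sum over all nodes is therefore less than $6$, which gives the first claim. The first good index has mean at most $6/p$, and Jensen's inequality gives the second. ∎

In particular, guessing a parameter among $\operatorname{poly}(d)$ values costs $O(\log d)$.

### 3.2 Motivating Partition

Call a part $A$ *resolved* if some polynomial $p$ of degree at most $d^{2/3}$ takes values in $[0,1]$ on $A$ and satisfies $\mathbb E_A|p-h_w|\le\eta$.

**Lemma 5 (Sufficient condition for resolution).** *Let $S\succ0$ satisfy $S\succeq\mathbb E_Axx^\top$. Put $z=S^{-1/2}x$ and $\tilde t=t/\|S^{1/2}w\|$. If $\mathbb P_A(|\tilde t|\le\alpha^3)\le\alpha$, then the subset $\{\|z\|^2\le d/\alpha^2\}$ of $A$ has probability at least $1-\alpha^2$ and is resolved.*

**Proof.** The probability bound follows from $\mathbb E\|z\|^2\le d$. On this subset, $|\tilde t|\le\sqrt d/\alpha$. Consider the ramp that rises from $0$ at $-\alpha^3$ to $1$ at $\alpha^3$. By Jackson's theorem, a $[0,1]$-valued polynomial of degree $O(\sqrt d\,\alpha^{-5})\le d^{2/3}$ approximates it within $\alpha$ on $[-\sqrt d/\alpha,\sqrt d/\alpha]$. Its mean error against $h_w$ is at most $3\alpha\le\eta$. ∎

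Define the *scale* of a point to be
$$\Lambda=\lceil\log_2|t|\rceil\in\{0,1,\dots,2b\}.$$
Suppose that $\Lambda$ is constant on $A$. Taking $S=\mathbb E_Axx^\top+4^{-b}I_d$ gives $|\tilde t|\ge1/3$ on $A$, so Lemma 5 applies. Partitioning by scale would therefore make the relaxation nearly exact.

This partition depends on $w$, but its entropy is only $\log(2b+1)$. We measure progress by how much of it we have learned. If a phase partitions $A$ into $\Pi$, its *gain* is
$$I_A(\Lambda;\Pi)+\mathbb P_A(\text{the parts declared resolved}).$$
A phase is *efficient* if, for some $g\ge d^{-2}$, its gain is always at least $g$ and its cost is $\tilde O(gd/\rho)$.

**Lemma 6 (Information from one event).** *Let $T$ be an event determined by $\Lambda$, and let $R$ be a union of parts of $\Pi$. If one of the numbers $\mathbb P(R\cap T)$ and $\mathbb P(R)\mathbb P(T)$ is at least twice the other, then $I(\Lambda;\Pi)$ is at least $1/12$ of the larger one.*

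**Proof.** By data processing and the Hellinger lower bound on relative entropy,
$$I(\Lambda;\Pi)\ge\Big(\sqrt{\mathbb P(R\cap T)}-\sqrt{\mathbb P(R)\mathbb P(T)}\Big)^2.$$
The claim follows from $(1-1/\sqrt2)^2\ge1/12$. ∎

## 4. Branching Across Scales

Fix a part $A$. Let $s$ be the smallest of $1,2,4,\dots$ such that $\mathbb P(|t|>s)\le\eta$, and call $T=\{|t|>s\}$ the *tail*. By minimality and (1),
$$\mathbb P(|t|>s/2)>\eta. \tag{4}$$

We seek a large subset on which $|t|\le\operatorname{poly}(d)\,s$. The tail may span $2b$ scales, so we cannot remove them one at a time. We could sample $\tilde O(d)$ points and hope that all of them miss $T$, as in RANSAC (Fischler and Bolles, 1981). That costs about $\eta d$ for an eventual gain of about $\eta$, which saves nothing. We will show that, unless an efficient step exists, the sample only has to miss a small fraction of $T$.

### 4.1 Reweighting the Inputs

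The following is a version of the leverage-reducing reweighting of Cohen et al. (2015).

**Lemma 7 (Bounded leverage).** *In time $\operatorname{poly}(N,d,b)$, one can compute weights $\sigma_i\in(0,1]$ with the following property. Put $\Sigma=4^{-b}I_d+\mathbb E[\sigma^2xx^\top]$ and $z=\sigma\Sigma^{-1/2}x$. Then $\|z\|^2\le16d$ on $A$, and $\mathbb P(\sigma<1)\le1/8$.*

**Proof.** See Appendix B. ∎

We use these vectors $z$ throughout this section. With $G=4^{-b}\Sigma^{-1}$ and $a=\Sigma^{1/2}w$, we have
$$\mathbb Ezz^\top+G=I_d,\qquad a^\top z=\sigma t,\qquad a^\top Ga\le1. \tag{5}$$
For $E\subseteq A$, put $M_E=\mathbb E[zz^\top\mathbb I_E]$. Let $\kappa(\lambda)$ be the number of eigenvalues of $M_T$ that are at least $\lambda$.

### 4.2 Branching When the Tail Is Detectable

**Rule 1.** Append one coordinate to each $z$ to obtain a vector $\bar z$ with $\|\bar z\|^2=16d$. Guess a number up to $d^2$, draw that many standard Gaussian vectors $g_j$, and partition by the signs of the $g_j^\top\bar z$.

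**Lemma 8 (Many heavy directions).** *If $\kappa(\lambda)>(\rho/\lambda)^2$ for some $\lambda\ge\rho^{-56}$, then there is an efficient step.*

**Proof.** Write $\kappa=\kappa(\lambda)$. Let $Q$ project onto the corresponding eigenvectors, with $Q$ equal to zero on the appended coordinate, and put $q=\|Qz\|^2$. Then $\mathbb Eq\le\kappa$ and $\mathbb E[q\,\mathbb I_T]\ge\kappa\lambda$.

Points with $q<1$ contribute at most $\eta\le\kappa\lambda/2$ to the latter expectation. Hence one of the $\ell=O(\log d)$ powers of two $\tau\in[1,16d]$ satisfies
$$\beta:=\mathbb P(T\cap\{q\ge\tau\})\ge\frac{\kappa\lambda}{4\tau\ell}\ge\frac1d. \tag{6}$$

We now estimate $q$ from the signs. Fix a point and let $Y=\frac1m\sum_{j\le m}\operatorname{sign}(g_j^\top\bar z)g_j$. This vector has mean $\bar z/\sqrt{8\pi d}$ and covariance at most $I_{d+1}/m$. If $Y'$ is an independent copy, then $\hat q=8\pi d\,Y^\top QY'$ has mean $q$, and
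$$\operatorname{Var}\hat q\le\frac{16\pi dq}m+\frac{(8\pi d)^2\kappa}{m^2}\le\frac{q\tau+\tau^2}{1000}$$
for some $m=O(d\sqrt\kappa/\tau)$. By Chebyshev's inequality, the test $\hat q\ge\tau/2$ distinguishes $q\ge\tau$ from $q\le\tau/4$ with error at most $1/10$. A majority of $O(\log d)$ repetitions has error at most $d^{-3}$.

By Markov's inequality, with probability at least $1/2$ over the Gaussian vectors, the majority errs on at most a $2d^{-3}$ fraction of $A$. Call these outcomes good. The accepted set $R$ is a union of parts. It satisfies $\mathbb P(R\cap T)\ge\beta/2$ and, by (6),
$$\mathbb P(R)\mathbb P(T)\le\eta\Big(\frac{4\kappa}\tau+2d^{-3}\Big)\le\frac{17\ell\eta}\lambda\,\beta\le\frac\beta4.$$
Lemma 6 gives a gain of at least $\beta/24$. The cost is $\tilde O(d\sqrt\kappa/\tau)$, which by (6) is $\tilde O(\beta d/(\lambda\sqrt\kappa))=\tilde O(\beta d/\rho)$. ∎

We may therefore assume that
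$$\kappa(\lambda)\le(\rho/\lambda)^2\qquad\text{for all }\lambda\ge\rho^{-56}. \tag{7}$$
Let $v_1,v_2,\dots$ be orthonormal eigenvectors of $M_T$ for the eigenvalues that are at least $\theta$. There are at most $\rho^8$ of them. Define
$$T_1=T\cap\Big\{\max_l(v_l^\top z)^2\ge\rho^{49}\Big\},\qquad T_0=T\setminus T_1.$$
The quadratic form of $M_{T_0}$ is at most $\eta\rho^8\rho^{49}=\theta$ on unit vectors in the span of the $v_l$. It is also at most $\theta$ on unit vectors orthogonal to that span. The triangle inequality gives
$$\|M_{T_0}\|\le4\theta. \tag{8}$$

**Rule 2.** Guess $m\le d$ and a power of two $\lambda\in[1,16d]$. Let $g$ be the average of $z$ over $m$ independent uniform indices, and split off the set $\{g^\top z\ge\lambda\}$.

**Lemma 9 (A crowded direction).** *If (7) holds and $\mathbb P(T_1)>\eta\rho^{-8}$, then there is an efficient step.*

**Proof.** Put $\tau=\rho^{49/2}$. For some $v=\pm v_l$, the set $T_2=T\cap\{v^\top z\ge\tau\}$ has probability $\beta\ge\rho^{-76}/2$. Thus $\beta\tau^2\ge\rho^{-27}/2$.

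Consider the distributions on $T_2$ whose density with respect to the uniform one is at most $2$. Their means form a reduced convex hull (Bennett and Bredensteiner, 2000). Let $\pi$ be such a distribution whose mean $\mu$ has least norm. Then $\|\mu\|\ge v^\top\mu\ge\tau$. Moreover, at least half of $T_2$ satisfies $\mu^\top z\ge\|\mu\|^2$. Otherwise the uniform distribution on the remaining points would be feasible, and moving toward it would shorten $\mu$.

Let $g=\mu+\xi$ be the average of $m=\lceil\beta d/\rho\rceil$ samples from $\pi$. Then $\mathbb E\|\xi\|^2\le16\rho/\beta$ and $\operatorname{Cov}\xi\preceq2M_{T_2}/(m\beta)$. We have $M_{T_2}\preceq M_T\preceq I_d$ and $\operatorname{tr}M_{T_2}\le16\beta d$. Applying (7) at $\rho^{-56}$ therefore gives
$$\|M_{T_2}\|_F^2\le\rho^{114}+16\rho^{-56}\beta d\le17\rho^{-56}\beta d.$$
Consequently,
$$\mathbb E_\xi\,\mathbb E_{T_2}(\xi^\top z)^2\le\frac{2\|M_{T_2}\|_F^2}{m\beta^2}\le\frac{34\rho^{-55}}{\beta^2}\le\frac{136\,\tau^4}\rho.$$

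By Markov's inequality, two events hold together with probability at least $1/2$: we have $\|\xi\|^2\le64\rho/\beta$, and at most a quarter of $T_2$ has $|\xi^\top z|>\|\mu\|^2/2$. Take $\lambda\in(\|\mu\|^2/4,\|\mu\|^2/2]$ and $R=\{g^\top z\ge\lambda\}$. Then $\mathbb P(R\cap T)\ge\beta/4$, whereas
$$\frac{\mathbb P(R)\mathbb P(T)}\beta\le\frac{\eta\|g\|^2}{\beta\lambda^2}=O\Big(\frac\eta{\beta\tau^2}+\frac{\eta\rho}{(\beta\tau^2)^2}\Big)=O(\rho^{-5}).$$
Lemma 6 gives a gain of at least $\beta/48$.

The density of $\pi$ with respect to $\mathbb P_A$ is at most $2/\beta$. Uniform samples therefore produce such a $g$ with probability at least $(\beta/2)^m/2$, and the cost is $\tilde O(m)=\tilde O(\beta d/\rho)$. ∎

### 4.3 Tightening the Preactivation Bound

In the remaining case, a sample can afford to miss $T_1$. It will still contain many points of $T_0$, with arbitrarily large preactivations. We will find one small set of sample points whose removal controls every possible choice of $T_0$ at once. The tool is a matrix version of the determinant argument behind barycentric spanners (Awerbuch and Kleinberg, 2004).

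**Lemma 10 (Determinant exchange).** *Let $F_0\succ0$, and let $\mathcal M$ be a finite family of positive semidefinite matrices. Suppose that every sum $X$ of $j+1$ members, with repetitions allowed, satisfies $\operatorname{tr}((F_0+X)^{-1}X)\le(j+1)/2$. Let $F$ have the largest determinant among the matrices formed by adding $j$ members to $F_0$. Then $M\preceq F$ for every $M\in\mathcal M$.*

**Proof.** See Appendix C. ∎

**Rule 3.** Put $n=\lceil d\rho^7\rceil$, $r=\lfloor4\rho^2\rfloor$ and $j=2r+1$. Draw independent uniform samples $z_1,\dots,z_n$ from $A$. For $J\subseteq\{1,\dots,n\}$, let
$$W(J)=G+\frac1n\sum_{i\notin J}z_iz_i^\top.$$
Call $J$ *light* if $|J|\le2\eta n$ and $\|\frac1n\sum_{i\in J}z_iz_i^\top\|\le5\theta$. By enumeration, find light sets $J_1,\dots,J_j$ that maximize the determinant of
$$F=4(j+1)d\,I_d+\sum_{l=1}^jW(J_l)^{-1}.$$
Split off the set $A_0=\{\sigma=1,\ z^\top Fz\le d^3\}$.

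The enumeration examines $\exp(\tilde O(\eta nj))\le e^{d/\rho}$ candidates. It adds to the running time at a node, but not to the price, because it involves no guessing.

**Theorem 11 (Preactivation bound).** *Suppose that (7) holds and $\mathbb P(T_1)\le\eta\rho^{-8}$. With probability at least $\exp(-O(\eta d/\rho))$, Rule 3 gives*
$$\mathbb P(A_0)\ge1/2\qquad\text{and}\qquad t^2\le2d^3s^2\ \text{ on }A_0.$$

**Proof.** *Step 1: The sample.* With probability at least $(1-\eta\rho^{-8})^n=\exp(-O(\eta d/\rho))$, the sample misses $T_1$. Condition on this event, so that the samples are independent and uniform on $A\setminus T_1$. Let $J^*$ index the samples that lie in $T_0$.

We use the following consequence of the matrix Bernstein inequality (Tropp, 2012). Consider $n$ i.i.d. positive semidefinite $d\times d$ matrices of norm at most $16d$, whose mean has norm at most $2$. Their average is within $\theta/2$ of the mean, except with probability $2d\exp(-\Omega(n\theta^2/d))=o(1)$.

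This bound, together with (5), (8) and a Chernoff bound for $|J^*|$, shows that with probability $1-o(1)$,
$$J^*\text{ is light}\qquad\text{and}\qquad W(\emptyset)\succeq(1-\theta)I_d-M_T.$$

*Step 2: The bound on $t$.* Let $U$ be the union of any $j+1$ light sets. Then $W(U)\succeq W(\emptyset)-5(j+1)\theta I_d$, and $j\theta=o(1)$. By (7), at most $r$ eigenvalues of $M_T$ are $1/2$ or more. Hence at most $r$ eigenvalues of $W(U)$ are below $1/4$.

Let $X$ be the sum of $W(J)^{-1}$ over these $j+1$ sets. Since $X\preceq(j+1)W(U)^{-1}$, at most $r$ eigenvalues of $X$ exceed $4(j+1)$. Therefore
$$\operatorname{tr}\big((4(j+1)d\,I_d+X)^{-1}X\big)\le r+1=(j+1)/2.$$
Lemma 10 now gives $W(J^*)^{-1}\preceq F$.

Every sample outside $J^*$ has $|a^\top z_i|\le s$, so (5) gives $a^\top W(J^*)a\le1+s^2\le2s^2$. On $A_0$, the Cauchy–Schwarz inequality yields
$$t^2=(a^\top z)^2\le2s^2\,z^\top W(J^*)^{-1}z\le2s^2d^3.$$

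*Step 3: The probability of $A_0$.* We use a sample compression argument. Now let $U=J_1\cup\dots\cup J_j$, so that $|U|=o(n)$. Apply Lemma 10 with $F_0=G$, the family $\{z_iz_i^\top/n:i\notin U\}$, and $2d$ in place of $j$. Its hypothesis holds because the trace is at most $d$. We obtain a matrix $F'\preceq2d\,W(U)$, determined by $2d$ samples, such that the ellipsoid $\mathcal E=\{z^\top F'^{-1}z\le n\}$ contains every sample outside $U$.

Fix a tuple of $2d$ sample indices. If its ellipsoid has probability less than $3/4$ on $A\setminus T_1$, then it contains $7/8$ of the other samples with probability $e^{-\Omega(n)}$. A union bound over the $n^{2d}$ tuples shows that $\mathbb P(\mathcal E)\ge\frac34(1-\eta)$, with probability $1-o(1)$.

On $\mathcal E$, we have
$$z^\top Fz\le64(j+1)d^2+j\,z^\top W(U)^{-1}z\le64(j+1)d^2+2djn\le d^3.$$
Thus $\mathbb P(A_0)\ge\frac34(1-\eta)-\frac18\ge\frac12$. ∎

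## 5. Branching Within a Polynomial Range

Theorem 11 leaves only $O(\log d)$ scales above $s$, so we can now cross them one at a time. Each round will halve the second moment of $t$ on the parts that remain.

### 5.1 Regular Parts

Fix a part $A$ and put $\Gamma=\alpha(\mathbb E_Axx^\top+4^{-b}I_d)$. For a part $A'\subseteq A$, define
$$S=\mathbb E_{A'}xx^\top+\Gamma,\qquad z=S^{-1/2}x,\qquad C=\mathbb E_{A'}zz^\top\preceq I_d.$$
The *test matrices* of $A'$ are the matrices $z_iz_i^\top/\|z_i\|^2$ for $i\in A'$, together with $\pm Z_*$. Here $Z_*$ maximizes $\operatorname{Var}_{A'}(z^\top Zz)$ over symmetric $Z$ with $\|Z\|_F=1$, which is an eigenvector computation. Call $A'$ *regular* if every test matrix $Z$ satisfies
$$\mathbb P_{A'}\big(\langle Z,zz^\top-C\rangle\ge\tau\big)\le e^{1-\tau/(3K)}\qquad\text{for all }\tau>0. \tag{9}$$
Applying (9) to $\pm Z_*$ shows that, on a regular part,
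$$\operatorname{Var}(z^\top Zz)=O(K^2)\|Z\|_F^2\qquad\text{for every symmetric }Z. \tag{10}$$

**Rule 4.** Start from $A$ and keep $\Gamma$ fixed. While some part violates (9), split it along the violating event.

**Lemma 12 (Regular partition).** *Rule 4 partitions $A$ into regular parts in time $\operatorname{poly}(N,d)$, and the partition has entropy $\tilde O(d/K)$.*

**Proof.** There are fewer than $N$ splits, and each is found by sorting. Consider a split along an event of conditional probability $p$, for which $\tau>3K\log(e/p)$. Write the matrices $S$ of the event and of its complement as $S^{1/2}X_1S^{1/2}$ and $S^{1/2}X_2S^{1/2}$. Then
$$pX_1+(1-p)X_2=I_d,\qquad f:=\|X_1-I_d\|_F\ge\tau\ge2.$$

The function $\zeta(\lambda)=\lambda-1-\log\lambda$ satisfies $\zeta(\lambda)\ge(\lambda-1)^2/(2\max\{1,\lambda\})$. The conditional mean of $\log\det S$ therefore falls by
$$p\operatorname{tr}\zeta(X_1)+(1-p)\operatorname{tr}\zeta(X_2)\ge\frac{pf^2}{2(1+f)}\ge\frac{pf}3\ge Kp\log(e/p).$$
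This is at least $K$ times the entropy of the split. Since $S\succeq\Gamma$ always, the total decrease is at most $d\log(1+1/\alpha)$. The chain rule for entropy completes the proof. ∎

### 5.2 Locating the Decision Boundary

Lemma 5 fails when many points lie near the boundary. On a regular part, these points let us recover the boundary from a very noisy guess. The update below combines the fixed-point step of independent component analysis (Hyvärinen, 1999) with a Gaussian deconvolution factor. Put $\chi=\mathbb I(\|z\|^2\le d/\alpha^2)$. In the next two rules, $\Gamma$ is computed from the parent part.

**Rule 5.** Split according to $\chi$.

**Rule 6.** Draw $v\sim\mathcal N(0,I_d/D)$. Guess an integer $\omega\in[1,d]$ and a multiple $\hat\varphi\in(0,1]$ of $d^{-2}$. Compute
$$u=Cv-\frac1{\omega\hat\varphi}\,\mathbb E\Big[\chi\,z\,\sin(\omega v^\top z)\,e^{\omega^2\|z\|^2/(2D)}\Big].$$
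Split into $\{u^\top z>1/4\}$, $\{u^\top z<-1/4\}$ and the middle set.

**Lemma 13 (Recovering a concentrated direction).** *On a regular part, let $a$ be a unit vector, and suppose that $\tilde t=a^\top z$ satisfies $\mathbb P(|\tilde t|\le\alpha^3)>\alpha$. With probability at least $e^{-O(D)}$, Rule 6 gives $\|u-Ca\|=O(\alpha)$.*

**Proof.** *Step 1: The frequency.* Let $m=\lfloor\alpha^{-3}\rfloor$. The Fejér kernel $\sum_{|l|<m}(1-|l|/m)\cos(l\tilde t)$ is nonnegative, and it is at least $m/2$ when $|\tilde t|\le1/m$. Since $\mathbb P(\chi=0)\le\alpha^2$, its product with $\chi$ has mean at least $0.45m\alpha$. The terms with $|l|<m\alpha/20$ contribute at most $m\alpha/5$, and the coefficients sum to $m$. Hence some integer $\omega\in[m\alpha/20,m]$ satisfies
$$\varphi:=\mathbb E[\chi\cos(\omega\tilde t)]\ge\alpha/4.$$

*Step 2: An error decomposition.* Suppose for now that $\hat\varphi=\varphi$ and $v=a+\xi$, where $\xi\sim\mathcal N(0,I_d/D)$. Define
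$$\psi(z)=e^{\mathrm i\omega\xi^\top z+\omega^2\|z\|^2/(2D)}-1-\mathrm i\omega\xi^\top z,\qquad\Delta=\mathbb E[\chi\cos(\omega\tilde t)(zz^\top-C)].$$
When we expand the sine, the two terms $C\xi$ cancel, leaving
$$Ca-u=\frac{\mathbb E[\chi z\sin(\omega\tilde t)]}{\omega\varphi}+\frac{\Delta\xi}\varphi+\frac{\operatorname{Im}\mathbb E[\chi z\,e^{\mathrm i\omega\tilde t}\psi(z)]}{\omega\varphi}. \tag{11}$$

Since $C\preceq I_d$, the first term has norm at most $1/(\omega\varphi)=O(\alpha)$.

For the second term, (10) gives
$$\|\Delta\|_F^2=\mathbb E\big[\chi\cos(\omega\tilde t)\langle\Delta,zz^\top-C\rangle\big]\le O(K)\|\Delta\|_F.$$
Its mean squared norm is therefore $O(K^2/(D\alpha^2))=O(\alpha^2)$.

For the third term, let $z'$ be an independent copy of $z$, and put $q=\omega^2z^\top z'/D$. Gaussian integration gives $\mathbb E_\xi[\psi(z)\overline{\psi(z')}]=e^q-1-q$. The mean squared norm of the numerator is thus at most
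$$\mathbb E\big[\chi(z')\,|z^\top z'|\,q^2e^{|q|}\big].$$
Fix $z'$ with $\chi(z')=1$, and put $X=\alpha z^\top z'/\sqrt{dK}$. Condition (9), applied to the test matrix of $z'$, gives $\mathbb P(X^2\ge1+\tau)\le e^{1-\tau/3}$. Hence $\mathbb E|X|^3e^{|X|}=O(1)$. Also $|q|\le\alpha^{-7}\sqrt{dK}\,|X|/D\le|X|$. The mean squared norm of the third term is therefore
$$O\Big(\frac{\omega^2(dK)^{3/2}}{\alpha^3\varphi^2D^2}\Big)=O(\alpha^{-11}d^{-0.15})=O(\alpha^2),$$
where we used $\alpha^{-13}=d^{0.0793}$.

*Step 3: The guesses.* By Markov's inequality, with probability at least $1/2$, the vector (11) has norm $O(\alpha)$ and $\|v\|\le\sqrt d$. Rounding $\varphi$ to a multiple of $d^{-2}$ then changes $u$ by $O(d^{-3/2}/\alpha)=O(\alpha)$.

The likelihood ratio of $\mathcal N(a,I_d/D)$ with respect to $\mathcal N(0,I_d/D)$ has second moment $e^D$. By Cauchy–Schwarz, the same set of vectors $v$ has probability at least $e^{-D}/4$ under Rule 6. ∎

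### 5.3 Proposed Branching Scheme

**Theorem 14 (Crossing the remaining scales).** *Suppose that $t^2\le2d^3s^2$ on $A_0$. There is a phase of cost $\tilde O(d^{9/10})$ that partitions $A_0$ into three kinds of parts:*

- *resolved parts;*
- *released parts, of total probability at most $1/100$;*
- *open parts, whose union $\mathcal O$ satisfies $\mathbb E_{A_0}[t^2\mathbb I_{\mathcal O}]\le\eta s^2/1000$.*

**Proof.** Initially, $A_0$ is open. In one round, apply Rule 4 to each open part $A$. On each resulting part $A'$, put $\nu=\|S^{1/2}w\|$, $a=S^{1/2}w/\nu$ and $\tilde t=a^\top z=t/\nu$. By (1), we have $w^\top\Gamma w\le2\alpha\,\mathbb E_At^2$. We treat $A'$ according to the first of three cases that applies.

*Case 1: $\mathbb E_{A'}t^2\le\mathbb E_At^2/4$.* Leave $A'$ open.

*Case 2: $\mathbb P_{A'}(|\tilde t|\le\alpha^3)\le\alpha$.* Apply Rule 5. By Lemma 5, one part is resolved. Release the other, which has conditional probability at most $\alpha^2$.

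*Case 3: Neither condition holds.* Apply Rule 6, accepting the outcome described in Lemma 13. Here $a^\top(I_d-C)a=w^\top\Gamma w/\nu^2\le8\alpha$, so
$$\mathbb E_{A'}(\tilde t-u^\top z)^2\le2a^\top(I_d-C)a+2\|Ca-u\|^2\le17\alpha.$$
The points of the two outer parts at which $t$ and $u^\top z$ have different signs have probability at most $272\alpha$. Each outer part is resolved by a constant, unless more than an $\eta$ fraction of it consists of such points. We release the exceptions, which have probability at most $272\alpha/\eta=272/\rho$. The middle part stays open. Since $\nu^2\le(1+8\alpha)\mathbb E_{A'}t^2$,
$$\mathbb E_{A'}[t^2\mathbb I_{\text{middle}}]\le\nu^2(1/8+34\alpha)\le\mathbb E_{A'}t^2/4.$$

Cases 1 and 3 each leave open at most a quarter of $\mathbb E_At^2$. One round therefore halves $\mathbb E_{A_0}[t^2\mathbb I_{\mathcal O}]$. It releases probability at most $273/\rho$ and costs $\tilde O(d/K+D)$. After $O(\log d)$ rounds, all of the claims hold. ∎

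## 6. Implementing the Branching Schemes

**Theorem 15 (Efficient branching).** *For every $w$ satisfying (1), every part admits an efficient phase.*

**Proof.** If Lemma 8 or Lemma 9 applies, we are done. Otherwise, apply Theorem 11, and then apply Theorem 14 to $A_0$. The total cost is $\tilde O(\eta d/\rho+d^{9/10})=\tilde O(\eta d/\rho)$.

If the resolved parts have probability at least $1/5$, then the gain is at least $1/5$. If not, then $\mathbb P_A(\mathcal O)\ge0.495-0.2\ge1/4$. The event $T'=\{|t|>s/2\}$ is determined by $\Lambda$, and $\mathbb P_A(T')>\eta$ by (4). Markov's inequality gives
$$\mathbb P_A(\mathcal O\cap T')\le\eta/250\le\tfrac12\,\mathbb P_A(\mathcal O)\mathbb P_A(T').$$
By Lemma 6, the gain is at least $\eta/48$. ∎

The algorithm does not know which steps are good, so it keeps every cheap node and lets the LP choose among them.

**Algorithm 1 (Partitioned LP learning).**

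1. Set $L=C_0\,k\,d^{1-c}\varepsilon^{-1}\log B$ for a large absolute constant $C_0$.
2. Generate every node of the search tree whose price is at most $L$.
3. For each generated part, multiply its indicator by each monomial in $x$ of degree at most $kd^{2/3}$. Let $V$ be the span of these vectors.
4. Solve (2) and predict as in Appendix A.

**Proof of Theorem 1.** First fix one halfspace. Starting from any node, apply Theorem 15 repeatedly to every part that has not been declared resolved. Give such a part the potential $H_A(\Lambda)+1$, and give resolved parts the potential zero.

Each phase lowers the mean potential by at least its gain, which is at least $d^{-2}$. Hence the process terminates almost surely. Its costs telescope to
$$\tilde O(d/\rho)\big(1+\log(2b+1)\big)=O(d^{1-c}\log B).$$

Now let $f\in\mathcal F_k$. Run this process for its first halfspace, then for its second halfspace from each resulting leaf, and so on. We obtain $[0,1]$-valued functions $p_1,\dots,p_k$, each of which is a polynomial of degree at most $d^{2/3}$ on every final leaf. Each $p_l$ has mean error at most $\eta$ against the $l$th halfspace.

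Substitute them into the multilinear extension of the Boolean function that defines $f$. This extension maps $[0,1]^k$ to $[0,1]$ and is $1$-Lipschitz in each variable. The result has degree at most $kd^{2/3}$ on each leaf, and mean error at most $k\eta\le\varepsilon/16$.

The expected price of the leaf containing a random index is $O(kd^{1-c}\log B)$. By Markov's inequality, the leaves with price above $L$ have expected probability at most $\varepsilon/16$. Setting the approximation to zero on these leaves gives an element of $V\cap[0,1]^N$, which proves (3).

By Proposition 4, we may take $n_V=6e^L(d+1)^{kd^{2/3}}=e^{O(L)}$. Each generated node needs at most $e^{L/2}$ runs of the rules, and each run takes time $e^{d/\rho}\operatorname{poly}(N,d,b)$. Proposition 3 completes the proof. ∎

## 7. Conclusions

We have shown that input partitioning makes the polynomial LP relaxation strong enough to learn halfspaces agnostically, under any distribution on inputs of polynomial bit length, in time $2^{d^{1-\Omega(1)}}$. Precision enters the exponent only through the entropy of the scale of the preactivation.

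The result is asymptotic, and the constant $c$ given by our proof is very small. We also do not remove the factor $\log B$. For exact real inputs with no bound on precision or margin, the existence of a $2^{o(d)}$ agnostic learner remains open.

## Appendix A. Proof of Proposition 3

Store $N/2$ labeled examples, $N/2-1$ unlabeled examples, a random permutation, the coins of the procedure, and a uniform threshold $\vartheta\in[0,1]$. To predict at $x$, add it to the unlabeled examples, permute all of the inputs, compute $V$ and solve (2). Output $1$ if the solution exceeds $\vartheta$ at $x$. Averaged over $\vartheta$, the probability of error at an index $i$ is $|p_i-y_i|$.

For a fresh test example, condition on $V$ and on the permuted sequence, including the hidden labels. The labeled indices form a uniformly random half, and the test index is uniform in the other half.

The set $V\cap[0,1]^N$ has an $\varepsilon/64$-net in the maximum norm of size at most $(192/\varepsilon)^{n_V}$. Apply Hoeffding's inequality for sampling without replacement to this net. For $N=O(n_V\varepsilon^{-2}\log(2/\varepsilon))$, the largest difference between the mean loss on either half and the mean loss on all indices has expectation at most $\varepsilon/16$.

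By (3), the expected test error is then at most $\mathrm{OPT}+\varepsilon/8+3\varepsilon/16\le\mathrm{OPT}+\varepsilon/2$. By Markov's inequality, the stored predictor has error at most $\mathrm{OPT}+3\varepsilon/4$ with probability at least $\varepsilon/7$. Build $O(\varepsilon^{-1}\log(2/\delta))$ independent predictors, estimate their errors within $\varepsilon/8$ on fresh examples, and return the best one. ∎

## Appendix B. Proof of Lemma 7

Start with all weights equal to $1$. While some index has $\|z_i\|^2>16d$, halve $\sigma_i^2$. Since $\|z_i\|^2\le16^b\sigma_i^2$, each index is updated at most $4b$ times.

The matrix $\Sigma$ only decreases, so every updated index ends with $\|z_i\|^2>8d$. Since $\mathbb E\|z\|^2\le d$, the updated indices have probability at most $1/8$. ∎

## Appendix C. Proof of Lemma 10

Fix $M\in\mathcal M$ and put $F^+=F+M$. By hypothesis, one of the $j+1$ members in this sum, say $M'$, satisfies $\operatorname{tr}((F^+)^{-1}M')\le1/2$. For $0\preceq X\preceq I_d$, we have $\det(I_d-X)\ge1-\operatorname{tr}X$. The maximality of $F$ therefore gives
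$$\det F\ge\det(F^+-M')\ge\tfrac12\det F^+\ge\tfrac12\big(1+\operatorname{tr}(F^{-1}M)\big)\det F.$$
Hence $\operatorname{tr}(F^{-1}M)\le1$, which implies $M\preceq F$. ∎
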